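\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The exact number of constraints in the representation of $\delta$-normal sets to sublevels of convex functions}
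\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every $\delta$-normal to an intersection of sublevel sets of proper, lower semicontinuous, convex functions is known to be a limit of positive combinations of $\eps$-subgradients, with no control on the number of terms. We determine this number, in every locally convex space and without qualification conditions. For a nonzero normal to a nonempty intersection, it is the codimension of the intersection plus a rank of the normal, computed from finite-dimensional sections. This many terms suffice for every family of functions defining the set, and any smaller number fails for some family. The same question is settled for norm limits in Asplund spaces. In Banach spaces, the results on normal cones also hold with exact subgradients at nearby points.
\end{abstract}

\section{Introduction}

In \cite[Theorem 5]{HS} Hantoute and Svensson consider an arbitrary family of proper, convex and lower semicontinuous (lsc) functions $\Phi_t$, $t\in T$, on a locally convex (lc) space $X$, with supremum $\Phi$. Given $\xb\in\dom\Phi$, $\delta\geq0$ and $\lambda\in(-\infty,+\infty]$, put
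\begin{equation}\label{CD}
C:=[\Phi\leq\lambda]\cap\dom\Phi,\qquad D:=\xb+[\Phi\leq\Phi(\xb)]_\infty .
\end{equation}
Their formula is
\begin{equation}\label{HSformula}
\N^\delta_{C\cup D}(\xb)=\limsup_{\substack{\sum_{i=1}^k\mu_i(\nu-\Phi_{t_i}(\xb)+\eps_i)\to\delta,\ \nu\uparrow\lambda\\ \mu_i>0,\ \eps_i\geq0,\ t_i\in T,\ k\in\mathbb N}}\ \sum_{i=1}^k\mu_i\partial_{\eps_i}\Phi_{t_i}(\xb),
\end{equation}
where $\nu\uparrow\lambda$ is read as $\nu=\lambda$ if $\lambda$ is finite, and as $\nu\to+\infty$ otherwise. The set $D$ matters only when $C$ is empty. For a single function on a Banach space, (\ref{HSformula}) leads to the formula of Cabot and Thibault \cite{CT}, which uses exact subgradients.

The number $k$ of constraints in (\ref{HSformula}) may grow without bound along the limit. Later representations, written with convex hulls or convex combinations, share this feature (see \cite{CH,CHL}). The most recent one that we know is due to Caro, Correa and Hantoute \cite[Theorem 4]{CCH}. For the present data, with $\lambda=0$ and $\xb\in C$, it gives
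\begin{equation}\label{CCHformula}
\N_C(\xb)=\bigcap_{\eps>0}\cco A_\eps,\qquad
A_\eps:=\bigcup\{\partial_\eps(s\Phi_t)(\xb)\mid t\in T,\ s>0,\ s\Phi_t(\xb)\geq-\eps\}.
\end{equation}
In $\R^n$, Carath\'eodory's theorem allows one to take $k=n+1$ in (\ref{HSformula}), a familiar reduction in semi-infinite programming \cite{GL}. That bound ignores the geometry of $C$, and it says nothing in infinite dimensions.

In this work we find the number of constraints that each normal requires. Let $\LL^\delta_k(\xb)$ denote the weak* upper limit in (\ref{HSformula}) \emph{with $k$ kept fixed}. To a nonzero $\delta$-normal $x^*$ of a nonempty convex set $C$ we attach the number
\[
\kappa_C(x^*)=\codim C+\rho_C(x^*)\in\{1,2,\dots,\infty\}.
\]
The first term is the algebraic codimension of the affine hull of $C$. The second counts how many tangent inequalities of finite-dimensional sections of $C$ are needed to approximate the inequality $\langle x^*,\cdot-\xb\rangle\leq\delta$. Neither term involves the functions $\Phi_t$. With no assumption beyond those of (\ref{HSformula}), we prove that $x^*\in\LL^\delta_k(\xb)$ as soon as $k\geq\kappa_C(x^*)$. The bound is exact for every nonempty closed convex set and every normal:
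\begin{equation}\label{ours}
\bigcap_{\text{families }(\Phi_t)\text{ defining }C}\LL^\delta_k(\xb)
=\{x^*\in\N^\delta_C(\xb)\mid\kappa_C(x^*)\leq k\},\qquad k=1,2,\dots,\infty .
\end{equation}
If $C$ is empty, then $\kappa_D(x^*)+1$ terms suffice. Formula (\ref{HSformula}) is the case $k=\infty$ of these results.

For instance, suppose that $\xb\in C$ and that $C$ has a nonempty relative interior and finite codimension $c$. Then $\dim\N_C(\xb)$ terms generate the whole normal cone, whatever the dimension of $X$. Moreover, the convex hull in (\ref{CCHformula}) can be moved outside the limit:
\begin{equation}\label{outside}
\N_C(\xb)=\cco\bigcap_{\eps>0}\cl(\underbrace{A_\eps+\dots+A_\eps}_{c+1}).
\end{equation}
Interior points are not needed for $\kappa_C$ to be finite. For the negative cone of $\ell_2$, it is the number of nonzero coordinates of $x^*$.

Norm limits, which are treated in \cite[Corollary 11]{HS} for reflexive spaces, behave differently. In any Banach space, a nonzero normal admits a finite bound valid for all families only if $C$ has finite codimension and a nonempty relative interior. In Asplund spaces we again obtain the exact bound.

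Some of our ingredients are classical. The case $k=\infty$ rests on the asymptotic Farkas lemma \cite{DGL,GL}. If $C$ has interior points, then $\rho_C$ is a variant of the Carath\'eodory number of a point in a cone (see, e.g., \cite{IL}), and (\ref{ours}) is essentially Milman's converse to the Krein--Milman theorem, applied to the polar of $C$ \cite{FHHMZ}. Without interior points that compactness argument is unavailable, and the terms in (\ref{HSformula}) may blow up and cancel one another. Lemma \ref{upper} shows that such cancellations cost at most $\codim C$ terms. Lemmas \ref{lower} and \ref{noint} construct the families that need the most terms.

Section \ref{s2} fixes the notation, and Section \ref{s3} introduces the rank. Section \ref{s4} contains the main result, Theorem \ref{tmain}, and its norm counterpart, Theorem \ref{tnorm}. Exact subgradients are treated in Section \ref{s5} and spectral functions in Section \ref{s6}. The lemmas behind the two theorems are proved in the Appendix.

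\section{Notations and Definitions}\label{s2}

Throughout, $(X,Y)$ is a separated dual pair of real vector spaces, with origins $\theta$. The space $X$ carries a compatible lc topology. Unless stated otherwise, $Y$ carries the weak* topology $\sigma(Y,X)$. The class of proper, convex and lsc functions on $X$ is $\Gamma_0(X)$. For $f$ finite at $\xb$, $C\subset X$ and $\eps,\delta\geq0$ we write $[f\leq\lambda]:=\{x\mid f(x)\leq\lambda\}$ and
\begin{align*}
\partial_\eps f(\xb)&:=\{x^*\in Y\mid\langle x^*,x-\xb\rangle\leq f(x)-f(\xb)+\eps\ \text{ for all }x\in X\},\\
\N^\delta_C(\xb)&:=\{x^*\in Y\mid\langle x^*,x-\xb\rangle\leq\delta\ \text{ for all }x\in C\},
\end{align*}
with $\partial f:=\partial_0f$ and $\N_C:=\N^0_C$. The point $\xb$ need not lie in $C$.

The symbols $\cco$, $\aff$, $\ext$ and $C_\infty$ stand for the closed convex hull, the affine hull, the set of extreme points and the recession cone. By $\codim C\in\{0,1,\dots,\infty\}$ we mean the algebraic codimension of $\aff C$ itself, not of its closure. The relative interior $\ri C$ is the interior of $C$ in $\aff C$ if $\aff C$ is closed, and is empty if not.

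The linear part of an affine function $a$ is $\nabla a$. We call $a$ \emph{valid} on $C$ if $a\leq0$ on $C$. For a finite set $A$ we put
\[
|a|_A:=\sum_{x\in A}|a(x)|.
\]
If $A\subset C$, this seminorm is additive on the functions valid on $C$. Affine functions that converge pointwise on a set also converge pointwise on its affine hull. On a Banach space we use the norm $\|a\|:=|a(\theta)|+\|\nabla a\|$. A change of origin gives an equivalent norm, so we use it on closed affine subspaces as well. If $z$ is an interior point of a subset $Q$ of such a space, there is $L\geq0$ such that
\begin{equation}\label{int}
\|h\|\leq L|h(z)|\quad\text{for every continuous affine $h$ valid on $Q$.}
\end{equation}

A \emph{description} of a closed convex set $Q$ is a nonempty set $G$ of continuous affine functions such that
\[
Q=\{x\mid g(x)\leq0\text{ for all }g\in G\},\qquad \mu g-s\in G\ \text{ for all }g\in G,\ \mu>0,\ s\geq0 .
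\]
We write $G^{(k)}$ for the set of nonempty sums of at most $k$ elements of $G$, and $G^{(\infty)}$ for the set of all nonempty finite sums. Letting $\mu\downarrow0$ shows that every nonpositive constant is a limit of elements of $G$. The restrictions of the elements of $G$ to a subspace $W$ form a description of $Q\cap W$.

A Banach space is \emph{Asplund} if every continuous convex function on it is Fr\'echet differentiable on a dense set. Reflexive spaces are Asplund, and so are closed subspaces of Asplund spaces \cite{Ph}.

\section{The rank of a valid inequality}\label{s3}

We first single out the inequalities from which the rank is built.

\begin{defi}
Let $Q$ be a closed convex set with nonempty interior in a closed affine subspace $M$ of a Banach space. A continuous affine function $e$ on $M$, valid on $Q$, is tangent to $Q$ if there is $z\in Q$ with $e(z)=0$ and the following property: for each $\eta>0$ there is $L\geq0$ such that
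\begin{equation}\label{tan}
\dist(h,\R e)\leq\eta\|h\|+L|h(z)|\quad\text{for every continuous affine $h$ on $M$ valid on $Q$.}
\end{equation}
The set of tangent functions is denoted by $\TT(Q)$.
\end{defi}

The set $\TT(Q)$ is stable under positive multiples, and it contains $0$ by (\ref{int}). Condition (\ref{tan}) forces every valid $h$ with $h(z)=0$ to be a multiple of $e$. If $\dim M<\infty$ the converse holds too, by compactness of the unit sphere. In that case the nonzero elements of $\TT(Q)$ define the usual tangent half-spaces: those whose boundary is the only supporting hyperplane of $Q$ at some point.

The next fact is known. In finite dimensions it is \cite[Theorem 18.8]{Ro}, and the proof below is the standard argument of \v{S}mulyan.

\begin{lem}\label{enough}
If $M$ is a translate of an Asplund space, in particular if $\dim M<\infty$, then $Q=\{x\in M\mid e(x)\leq0\text{ for all }e\in\TT(Q)\}$.
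\end{lem}

\begin{dem}
Assume that $\theta$ is interior to $Q$. Let $p$ be the gauge of $Q$ and $\ell$ its Lipschitz constant. If $w\in M\setminus Q$, then $p(w)>1$, so $p$ has a Fr\'echet derivative $y$ at some $w'$ with $p(w')-\ell\|w-w'\|>1$. Put $z:=w'/p(w')\in Q$. Then $y=p'(z)$, $y\leq p$, $y(z)=1$ and $y(w)>1$. It remains to see that $e:=y-1$ satisfies (\ref{tan}).

Given $\eta>0$, choose $\tau>0$ such that $p(z+x)\leq1+y(x)+\eta\tau$ whenever $\|x\|\leq\tau$. A linear form $u\leq p$ satisfies $u(x)\leq p(z+x)-u(z)$, whence
\[
\|u-y\|\leq\eta+\tau^{-1}(1-u(z)).
\]
Every nonzero valid $h$ equals $|h(\theta)|(u-1)$ for such a $u$. Multiplying by $|h(\theta)|$ gives (\ref{tan}).
\end{dem}

Now let $C$ be any nonempty convex subset of the lc space $X$. Let $\FF(C)$ be the family of affine hulls of the nonempty finite subsets of $C$. For $F\in\FF(C)$ the section $C_F:=\cl(C\cap F)$ has a nonempty interior in $F$, so $\TT(C_F)$ is defined.

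\begin{defi}\label{drank}
Let $a$ be an affine function on $X$ valid on $C$. Its rank $\rho_C(a)$ is the least integer $r\geq0$ with the following property: for every finite $A\subset C$ and every $\eta>0$ there are $F\in\FF(C)$ containing $A$, functions $e_1,\dots,e_r\in\TT(C_F)$ and $s\geq0$ such that
\[
|a+s-(e_1+\dots+e_r)|_A<\eta .
\]
If there is no such integer, then $\rho_C(a):=\infty$. We put
\[
\kappa_C(a):=\codim C+\rho_C(a)
\]
if $a$ is not constant on $X$, and $\kappa_C(a):=0$ if it is.
\end{defi}

Note that $\rho_C(a)=0$ exactly when $a$ is constant on $C$. Hence $\kappa_C(a)\geq1$ for nonconstant $a$. Once $\xb$ and $\delta$ are fixed, we associate with $x^*\in Y$ the function
\[
a_{x^*}:=\langle x^*,\cdot-\xb\rangle-\delta .
\]
It is valid on $C$ if and only if $x^*\in\N^\delta_C(\xb)$. We then write $\rho_C(x^*)$ and $\kappa_C(x^*)$ for $\rho_C(a_{x^*})$ and $\kappa_C(a_{x^*})$.

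When $C$ has a relative interior point, the rank can be read from the polar set.

\begin{lem}\label{polar}
Assume that $\theta\in\ri C$. Put $M:=\aff C$ and $B:=\{u\in M^*\mid u\leq1\text{ on }C\}$, a $\sigma(M^*,M)$-compact convex set. For $a$ valid on $C$ and an integer $r\geq0$, we have $\rho_C(a)\leq r$ if and only if
\begin{equation}\label{extrep}
a_{\mid M}=\sum_{j=1}^r\alpha_j(u_j-1)-s\quad\text{for some }u_j\in\cl(\ext B),\ \alpha_j\geq0,\ s\geq0 .
\end{equation}
\end{lem}

\begin{dem}
If $\theta\in F\in\FF(C)$, a nonzero $e\in\TT(C_F)$ has the form $\alpha(y-1)$, where $\alpha>0$ and $y$ is a linear form on $F$ dominated by the gauge of $C$. By the Hahn--Banach theorem, $y$ extends to an element of $B$.

Suppose that $\rho_C(a)\leq r$. For $e$ as above and $z$ as in (\ref{tan}), the set $\{u\in B\mid u(z)=1\}$ is a nonempty closed face of $B$. It contains some $u\in\ext B$, and $u_{\mid F}=y$ by (\ref{tan}). Hence $a_{\mid M}$ is a pointwise limit of functions of the form (\ref{extrep}). Evaluation at $\theta$ bounds their coefficients, and compactness yields (\ref{extrep}).

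Conversely, assume (\ref{extrep}), and fix a finite $A\subset C$ and $\eta>0$. Up to an arbitrarily small error on $A$, we may suppose that $u_j\in\ext B$. Terms with $u_j=\theta$ are absorbed in $s$. By Choquet's lemma, the open slices of a compact convex set that contain a given extreme point form a base of neighborhoods of that point \cite[Chapter 3]{FHHMZ}. A slice that misses $\theta$ can be shrunk and normalized to have level $1$. So there is $x_j\in M$ with
\[
u_j\in\{u\in B\mid u(x_j)>1\}\subset\{u\in B\mid |u-u_j|_A<\eta\}.
\]
Take $F\in\FF(C)$ containing $\theta$, $A$ and all the $x_j$. Since $x_j\notin C_F$, Lemma \ref{enough} gives $y_j-1\in\TT(C_F)$ with $y_j(x_j)>1$. The extension of $y_j$ lies in the above slice, so $|y_j-u_j|_A<\eta$. As $\eta$ is arbitrary, the functions $e_j:=\alpha_j(y_j-1)$ show that $\rho_C(a)\leq r$.
\end{dem}

\section{$\eps$-subdifferential approach}\label{s4}

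Let $\Phi_t\in\Gamma_0(X)$, $t\in T\neq\emptyset$, and $\Phi:=\sup_{t\in T}\Phi_t$. Fix $\xb\in\dom\Phi$, $\delta\geq0$ and $\lambda\in(-\infty,+\infty]$, and let $C$ and $D$ be as in (\ref{CD}). For an integer $k\geq1$ we define
\[
\LL^\delta_k(\xb):=\limsup_{\substack{\sum_{i=1}^k\mu_i(\nu-\Phi_{t_i}(\xb)+\eps_i)\to\delta,\ \nu\uparrow\lambda\\ \mu_i>0,\ \eps_i\geq0,\ t_i\in T}}\ \sum_{i=1}^k\mu_i\partial_{\eps_i}\Phi_{t_i}(\xb).
\]
This is the set of limits of nets of such sums along which the indicated conditions hold. We write $\LL^\delta_\infty(\xb)$ when $k$ is free to vary, as in (\ref{HSformula}). Here is our main result; the lemmas used in its proof are in the Appendix.

\begin{thm}\label{tmain}
Let $k\in\{1,2,\dots,\infty\}$.

\emph{(i)} If $C\neq\emptyset$, then
\[
\{x^*\in\N^\delta_C(\xb)\mid\kappa_C(x^*)\leq k\}\subset\LL^\delta_k(\xb)\subset\N^\delta_C(\xb)=\N^\delta_{C\cup D}(\xb).
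\]

\emph{(ii)} If $C=\emptyset$, then
\[
\{x^*\in\N^\delta_D(\xb)\mid\kappa_D(x^*)+1\leq k\}\subset\LL^\delta_k(\xb)\subset\N^\delta_D(\xb).
\]

\emph{(iii)} Conversely, let $C\subset X$ be any nonempty closed convex set and let $\xb\in X$, with $\xb\in C$ if $\lambda=+\infty$. If $x^*\in\N^\delta_C(\xb)$ and $k<\kappa_C(x^*)$, then there is a family of continuous affine functions $\Phi_t$ for which $\xb\in\dom\Phi$, $[\Phi\leq\lambda]\cap\dom\Phi=C$ and $x^*\notin\LL^\delta_k(\xb)$.
\end{thm}

\begin{dem}
For $\nu\in\R$ put
\[
G_\nu:=\{\mu(h-\nu)\mid\mu>0,\ h\text{ is a continuous affine minorant of some }\Phi_t\}.
\]
This is a description of $[\Phi\leq\nu]$. The continuous affine minorants of $\Phi_t$ are the functions $\langle y,\cdot-\xb\rangle+\Phi_t(\xb)-\eps$ with $\eps\geq0$ and $y\in\partial_\eps\Phi_t(\xb)$. So $G_\nu$ consists of the functions
\[
\langle\mu y,\cdot-\xb\rangle-\mu(\nu-\Phi_t(\xb)+\eps).
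\]
Since a sum can be lengthened by splitting a term, we obtain
\begin{equation}\label{dict}
x^*\in\LL^\delta_k(\xb)\iff a_{x^*}\text{ is a pointwise limit of elements of }G_\nu^{(k)}\text{ with }\nu\uparrow\lambda .
\end{equation}
The set of linear parts of the elements of $G_\nu$ does not depend on $\nu$. Hence all the nonempty sets $[\Phi\leq\nu]$, $\nu\in\R$, have the same recession cone,
\begin{equation}\label{rec}
R:=D-\xb=\{v\in X\mid\langle\nabla g,v\rangle\leq0\text{ for all }g\in G_\nu\}.
\end{equation}
The second inclusions in (i) and (ii) follow from (\ref{dict}) and (\ref{rec}). If $C\neq\emptyset$, then $C+R\subset C$, so every $\delta$-normal to $C$ is nonpositive on $R$. This gives the equality in (i). The rest of the proof has four steps.

\smallskip
(1) We prove the following claim, in an arbitrary lc space $X$. \emph{Let $(Q_n)$ be a nondecreasing sequence of nonempty closed convex sets with descriptions $H_n$, and put $Q:=\bigcup_nQ_n$. If $a$ is valid on $Q$ and $\kappa_Q(a)\leq k$, then each pointwise neighborhood of $a$ meets $H_n^{(k)}$ for all large $n$.}

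The claim is clear if $a$ is constant, and it follows from Lemma \ref{farkas} if $k=\infty$. Otherwise $c:=\codim Q$ and $r:=\rho_Q(a)$ satisfy $c+r\leq k<\infty$. Translate so that $\theta\in Q_1$, and let $u_1,\dots,u_c$ be a basis of an algebraic complement $E$ of $\spn Q$. The affine hull of $Q\cup\{u_1,\dots,u_c\}$ is $X$. So it is enough to consider neighborhoods of the form
\[
\{g\mid|g-a|_{A\cup\{u_1,\dots,u_c\}}<\eta\},\qquad\theta\in A\subset Q,\ A\text{ finite},\ \eta>0 .
\]
Take $F$, $e_1,\dots,e_r$ and $s$ as in Definition \ref{drank}. For large $n$ the set $Q_n\cap F$ has a nonempty interior in $F$. By Lemmas \ref{enough} and \ref{unavoid}, there are $e_{j,n}\in\TT(Q_n\cap F)$ with $e_{j,n}\to e_j$. Define an affine function $b_n$ on $W:=F\oplus E$ by
\[
(b_n)_{\mid F}=e_{1,n}+\dots+e_{r,n}-s,\qquad b_n(u_l)=a(u_l)\quad(1\leq l\leq c).
\]
Then $|b_n-a|_{A\cup\{u_1,\dots,u_c\}}<\eta$ for large $n$. The restrictions to $W$ of the elements of $H_n$ describe $Q_n\cap W=Q_n\cap F$, and $F$ has codimension $c$ in $W$. By Lemma \ref{upper}, $b_n$ is a limit of restrictions of elements of $H_n^{(k)}$. The claim follows.

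\smallskip
(2) To finish the proof of (i), apply the claim to $a_{x^*}$ and use (\ref{dict}). If $\lambda$ is finite, take $Q_n=C$ and $H_n=G_\lambda$. If $\lambda=+\infty$, take $Q_n=[\Phi\leq\Phi(\xb)+n]$ and $H_n=G_{\Phi(\xb)+n}$.

\smallskip
(3) Let $C=\emptyset$, so that $\lambda$ is finite. For an affine function $g$ on $X$, define a linear function on $X\times\R$ by $\hat g(v,\tau):=\langle\nabla g,v\rangle+\tau g(\xb)$. Suppose that $\hat g(v,\tau)\leq0$ for all $g\in G_\lambda$. Replacing $g$ by $g-s$ and letting $s\to+\infty$ gives $\tau\geq0$. If $\tau>0$, then $\xb+v/\tau\in C$, which is impossible. In view of (\ref{rec}), the set $\{\hat g-s\mid g\in G_\lambda,\ s\geq0\}$ is thus a description of $R\times\{0\}$, whose codimension is $\codim D+1$.

Take $x^*\in\N^\delta_D(\xb)$ with $\kappa_D(x^*)+1\leq k$, and put $a:=a_{x^*}$. We may assume that $x^*\neq\theta$. Since $R$ is a cone, $a+\delta$ is valid on $D$. The tangent functions of the sections of $D$ through $\xb$ vanish at $\xb$. So if $\xb\in A$ in Definition \ref{drank}, then $|s-\delta|<\eta$, and it follows that $\rho_D(a+\delta)\leq\rho_D(a)$. As $\hat a(v,0)=a(\xb+v)+\delta$, we get $\kappa_{R\times\{0\}}(\hat a)\leq k$.

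By the claim, $\hat a$ is a pointwise limit of functions $\hat g-s$ with $g\in G_\lambda^{(k)}$ and $s\geq0$. Evaluation at $(\theta,0)$ gives $s\to0$. Evaluation at $(x-\xb,1)$ then gives $g(x)\to a(x)$ for every $x\in X$. This proves (ii).

\smallskip
(4) In (iii), $k$ is finite and $x^*\neq\theta$. Lemma \ref{lower} provides a description $H$ of $C$ such that $a_{x^*}$ is not in the pointwise closure of $H^{(k)}$. If $\lambda$ is finite, consider the family
\begin{equation}\label{family}
\{h+\lambda\mid h\in H,\ h(\xb)\leq1\}.
\end{equation}
It satisfies $\xb\in\dom\Phi$, $[\Phi\leq\lambda]=C$ and $G_\lambda=H$. If $\lambda=+\infty$, take the family $H$ itself. Then $\Phi$ is the indicator function of $C$, and $G_\nu\subset H$ for $\nu\geq0$. In both cases (\ref{dict}) gives $x^*\notin\LL^\delta_k(\xb)$.
\end{dem}

\begin{rem}\label{r1}\upshape
(i) For $k=\infty$ the conditions on $\kappa$ are void, and we recover (\ref{HSformula}). The sets $G_\nu^{(\infty)}$ are convex, so any compatible topology on $Y$ may be used in this case. Assertions (i) and (iii) together give (\ref{ours}).

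(ii) For finite $\lambda$ and $C\neq\emptyset$, the two inclusions in (i) use only the set described by $G_\lambda$. Therefore they hold, with $\kappa_{\cco C}$ in place of $\kappa_C$, for any functions $\Phi_t$ that are finite at $\xb$, have continuous affine minorants, and satisfy $\cco C=\bigcap_t[\cco\Phi_t\leq\lambda]$. For convex data this is the closure condition of \cite[Theorem 4]{CCH}.

(iii) The additional term in assertion (ii) cannot be dropped in general. In $\R^n$ take $\xb=\theta$, $\lambda=\delta=0$, and the family formed by the functions $\pm x_j-1$ and the constant $1$. Then $C=\emptyset$, $D=\{\theta\}$, and $\kappa_D(x^*)=n$ for $x^*=(1,\dots,1)$. A sum close to $a_{x^*}$ must use each function $x_j-1$ with total weight at least $1/2$. It must then use the constant as well, in order to be small at $\theta$.
\end{rem}

For sets with a relative interior, the theorem yields formulas for the whole normal cone.

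\begin{cor}\label{cri}
Assume that $\xb\in C$, $\ri C\neq\emptyset$ and $c:=\codim C<\infty$. Then
\[
\N_C(\xb)=\cco\LL^0_{c+1}(\xb),
\]
and $\N_C(\xb)=\LL^0_k(\xb)$ for every $k\geq\max\{1,\dim\N_C(\xb)\}$.
\end{cor}

\begin{dem}
Translate so that $\theta\in\ri C$, and use the notation of Lemma \ref{polar}. Let $P$ be a continuous linear projection of $X$ onto $M$. Let $M^\perp\subset Y$ be the annihilator of $M$, which has dimension $c$. The set $B_0:=\{u\in B\mid u(\xb)=1\}$ is a closed, possibly empty, face of $B$. The cone $\N_C(\xb)$ consists of the elements of $M^\perp$, which have rank $0$, and of the vectors
\[
x^*=\ell+\alpha\,u\circ P,\qquad\ell\in M^\perp,\ \alpha>0,\ u\in B_0 .
\]
For these we have $(a_{x^*})_{\mid M}=\alpha(u-1)$. If $u\in\ext B_0$, then $\kappa_C(x^*)\leq c+1$ by Lemma \ref{polar}. The first formula now follows from Theorem \ref{tmain} and the Krein--Milman theorem.

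Suppose that $\dim\N_C(\xb)$ is finite. It equals $c+1+\dim B_0$, where $\dim\emptyset=-1$. Every $u\in B_0$ is a convex combination of $1+\dim B_0$ extreme points. Hence $\kappa_C\leq\dim\N_C(\xb)$ on $\N_C(\xb)$, and Theorem \ref{tmain} applies again.
\end{dem}

If $\lambda=0$ and $\xb\in C$, the numbers $\mu_i\eps_i$ and $-\mu_i\Phi_{t_i}(\xb)$ are all nonnegative. For finite $k$, the set $\LL^0_k(\xb)$ is then the intersection over $\eps>0$ of the closed $k$-fold sums of $A_\eps$. So Corollary \ref{cri} gives (\ref{outside}).

We turn to Banach spaces, and write $\|\cdot\|$-$\LL^\delta_k(\xb)$ when the limit is taken in the dual norm. The closed convex sets with finite codimension and nonempty relative interior, which appear next, are the compactly epi-Lipschitzian ones \cite{BLM}.

\begin{thm}\label{tnorm}
Let $X$ be a Banach space, $Y=X^*$, $\lambda\in\R$ and $\xb\in X$. Let $C\subset X$ be nonempty, closed and convex, let $x^*\in\N^\delta_C(\xb)\setminus\{\theta\}$, and let $k\geq1$ be an integer. Consider the statements:

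\emph{(a)} $x^*\in\|\cdot\|\text{-}\LL^\delta_k(\xb)$ for every family in $\Gamma_0(X)$ with $\xb\in\dom\Phi$ and $[\Phi\leq\lambda]=C$.

\emph{(b)} $\ri C\neq\emptyset$, $c:=\codim C\leq k$, and the restriction of $a_{x^*}$ to $\aff C$ is a norm limit of functions $e_1+\dots+e_{k-c}-s$ with $e_j\in\TT(C)$ and $s\geq0$.

\noindent Then \emph{(b)} implies \emph{(a)}, and \emph{(a)} implies that $\ri C\neq\emptyset$ and $\codim C\leq k$. If $X$ is Asplund, the two statements are equivalent.
\end{thm}

\begin{dem}
Put $a:=a_{x^*}$. By the norm version of (\ref{dict}) and by (\ref{family}), statement (a) says that $a$ is in the norm closure of $H^{(k)}$ for every description $H$ of $C$. Thus (b) implies (a) by Lemma \ref{upper}. If (a) holds, then $c\leq k$ by Theorem \ref{tmain}(iii), and then $\ri C\neq\emptyset$ by Lemma \ref{noint}.

Now let $X$ be Asplund and assume (a). We may suppose that $\theta\in\ri C$; put $M:=\aff C$. The hyperplane $\{x^*=1\}$ spans $X$, so it contains a basis $u_1,\dots,u_c$ of a complement $E$ of $M$. Let $u_1^*,\dots,u_c^*\in M^\perp$ be the dual basis, and let $P$ be the projection onto $M$ along $E$. By Lemma \ref{enough}, the functions
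\[
e\circ P-s\quad\text{and}\quad\beta u_l^*-s\qquad(e\in\TT(C),\ \beta\in\R,\ 1\leq l\leq c,\ s\geq0)
\]
form a description $H$ of $C$. If $g\in H^{(k)}$ is close to $a$, then $\langle\nabla g,u_l\rangle\neq0$ for every $l$. So at least $c$ of the terms of $g$ are of the second kind. Hence $g_{\mid M}$ has the form required in (b).
\end{dem}

\begin{rem}\upshape
The two topologies can give very different answers, even in Hilbert space. Let $C$ be the negative cone of $\ell_2$, with $\xb=\theta$ and $\delta=\lambda=0$. Let $x^*\geq0$ have support $J\neq\emptyset$. Then $\codim C=0$, and $\kappa_C(x^*)=\#J$.

Indeed, suppose that $J$ and $A\subset C$ are finite. Let $A'$ be obtained from $A$ by setting the coordinates in $J$ to zero. Then $F:=\R^J\oplus\spn A'$ belongs to $\FF(C)$ and contains $A$, and $C\cap F=\R^J_-\times(C\cap\spn A')$. Each coordinate in $J$ defines a facet of this section, so $\kappa_C(x^*)\leq\#J$. For the family $\Phi_j(x)=x_j$, the elements of $\LL^0_k(\theta)$ have at most $k$ nonzero coordinates. Theorem \ref{tmain}(i) then gives $\kappa_C(x^*)\geq\#J$, for finite or infinite $J$.

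Thus each coordinate vector is a weak limit of single terms, for every family defining $C$. But $\ri C=\emptyset$, so by Theorem \ref{tnorm} no finite number of terms works in norm for all families.
\end{rem}

\section{Subdifferential approach}\label{s5}

In this section $X$ is a Banach space, $Y=X^*$, $\lambda\in\R$ and $\xb\in C=[\Phi\leq\lambda]$. We pass to exact subgradients by the Br\o ndsted--Rockafellar theorem, as is done for one function in \cite{HS}. This passage does not change the number of terms.

For an integer $k\geq1$, let $\mathrm S_k(\xb)$ be the set of limits of nets of sums $\sum_{i=1}^k\mu_iy_i$, with $\mu_i>0$, $t_i\in T$ and $y_i\in\partial\Phi_{t_i}(x_i)$, such that
\[
\|x_i-\xb\|\to0,\qquad\mu_i\big(\lambda-\Phi_{t_i}(x_i)+\langle y_i,x_i-\xb\rangle\big)\to0\qquad(1\leq i\leq k).
\]

\begin{thm}\label{texact}
We have $\mathrm S_k(\xb)=\LL^0_k(\xb)$, both for weak* limits and for norm limits. Hence, in the present setting and for $\delta=0$ and finite $k$, Theorems \ref{tmain} and \ref{tnorm} and Corollary \ref{cri} hold with $\mathrm S_k(\xb)$ in place of $\LL^0_k(\xb)$.
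\end{thm}

\begin{dem}
If $y_i\in\partial\Phi_{t_i}(x_i)$, then $y_i\in\partial_{\eps_i}\Phi_{t_i}(\xb)$ for
\[
\eps_i:=\Phi_{t_i}(\xb)-\Phi_{t_i}(x_i)+\langle y_i,x_i-\xb\rangle\geq0 .
\]
This gives the inclusion ``$\subset$''.

For the converse, let $\eta>0$ and take $x_i^*\in\partial_{\eps_i}\Phi_{t_i}(\xb)$ with $\sum_i\mu_i(\lambda-\Phi_{t_i}(\xb)+\eps_i)\leq\eta$. Since $\Phi_{t_i}(\xb)\leq\lambda$, we have $\mu_ix_i^*\in\partial_\eta(\mu_i\Phi_{t_i})(\xb)$. The Br\o ndsted--Rockafellar theorem \cite{BR} provides $x_i\in X$ and $y_i\in\partial\Phi_{t_i}(x_i)$ with $\|x_i-\xb\|\leq\sqrt\eta$ and $\mu_i\|y_i-x_i^*\|\leq\sqrt\eta$. The two subgradient inequalities give
\[
0\leq\mu_i\big(\lambda-\Phi_{t_i}(x_i)+\langle y_i,x_i-\xb\rangle\big)\leq\mu_i\big(\lambda-\Phi_{t_i}(\xb)+\eps_i\big)+\eta\leq2\eta .
\]
Moreover, $\|\sum_i\mu_i(y_i-x_i^*)\|\leq k\sqrt\eta$. Letting $\eta\downarrow0$ proves the inclusion ``$\supset$''.
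\end{dem}

\section{Spectral functions}\label{s6}

Let $X=Y=S^n(\R)$ be the space of symmetric matrices with the trace inner product. A sublevel set of a spectral function is invariant under the maps $Z\mapsto U^TZU$ with $U$ orthogonal. Carath\'eodory's theorem bounds $k$ by $n(n+1)/2+1$ in this space. For invariant sets with interior points $n$ terms suffice, even when the functions $\Phi_t$ are not spectral.

\begin{cor}
Assume that the set $C$ in \emph{(\ref{CD})} is invariant and has a nonempty interior. Then $\N^\delta_C(\xb)=\LL^\delta_n(\xb)$ for every $\delta\geq0$. If $C$ is a sublevel set of the largest eigenvalue function at a real level, then $\kappa_C(Z)=\operatorname{rank}Z$ for all $Z\in\N^\delta_C(\xb)$. In particular, the number $n$ cannot be lowered.
\end{cor}

\begin{dem}
Averaging an interior point over the signed permutation matrices $U$ gives an interior point that is a multiple of the identity. So we may assume that $\theta$ is interior to $C$. The set $B$ of Lemma \ref{polar} is then invariant. Put $B_d:=\{q\in\R^n\mid\diag(q)\in B\}$.

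We recall why $\diag(q)\in\ext B$ for $q\in\ext B_d$. By Schur's theorem, the diagonal of a symmetric matrix is a convex combination of permutations of its vector of eigenvalues \cite[Chapter II]{Bh}. So the diagonal of every element of $B$ lies in $B_d$. If $\diag(q)\pm H\in B$, it follows that $H$ has zero diagonal. Applying Schur's theorem and the extremality of $q$ again, we see that $q$ is a permutation of the eigenvalues of $\diag(q)+H$. Thus $\|q\|^2=\|q\|^2+\|H\|^2$, and $H=\theta$.

Let $Z\in\N^\delta_C(\xb)$ be nonzero, and put $\sigma:=\sup_C\langle Z,\cdot\rangle$. Then $0<\sigma\leq-a_Z(\theta)$. Write $Z/\sigma=U^T\diag(q)U$. We have $q\in B_d$ and $\tau q\notin B_d$ for $\tau>1$. Hence $q$ lies in a face of $B_d$ of dimension at most $n-1$, and it is a convex combination of $n$ extreme points. This gives (\ref{extrep}) with $r=n$ and $s=-a_Z(\theta)-\sigma$. The first assertion follows from Theorem \ref{tmain}(i).

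For the largest eigenvalue we may translate $C$ to $\{Z\mid Z\preceq I\}$. Then $B=\{Z\succeq0\mid\operatorname{tr}Z\leq1\}$, and $\ext B=\{\theta\}\cup\{vv^T\mid\|v\|=1\}$ is closed. Lemma \ref{polar} and the spectral decomposition give $\kappa_C(Z)=\operatorname{rank}Z$. Finally, $I\in\N^\delta_C(I)$ has rank $n$, and Theorem \ref{tmain}(iii) applies.
\end{dem}

\section{A Technical Appendix: Upper and Lower Bounds}

We begin with the classical asymptotic Farkas lemma (see \cite{DGL,GL}), whose short proof we include.

\begin{lem}\label{farkas}
Let $G$ be a description of a nonempty closed convex set $Q$ in an lc space. Every affine function $a$ valid on $Q$ is in the pointwise closure of $G^{(\infty)}$.
\end{lem}

\begin{dem}
Fix $q\in Q$. By restricting to finite-dimensional subspaces that contain $q$, we may assume that the space has finite dimension. Suppose that $a$ is not in the closed convex cone $\cl G^{(\infty)}$. Then there is a pair $(v,\tau)$ such that the linear form $g\mapsto\langle\nabla g,v\rangle+\tau g(\theta)$ is nonpositive on $G$ and positive at $a$. Since $g-s\in G$ for $s\geq0$, we have $\tau\geq0$. After adding a small positive multiple of $(q,1)$ to $(v,\tau)$, we may assume that $\tau>0$. Then $v/\tau\in Q$ and $a(v/\tau)>0$, a contradiction.
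\end{dem}

The next lemma lets us move tangent functions from one section to another.

\begin{lem}\label{unavoid}
Let $F$ be a finite-dimensional affine space. Let $H_n$ be nonempty sets of affine functions on $F$, stable under positive multiples. Assume that the sets $Q_n:=\{x\in F\mid h(x)\leq0\text{ for all }h\in H_n\}$ are nondecreasing and that $Q:=\cl\bigcup_nQ_n$ has a nonempty interior. Then each $e\in\TT(Q)$ is the limit of a sequence $h_n\in H_n$.
\end{lem}

\begin{dem}
The case $e=0$ is clear, so let $\|e\|=1$ and let $z$ be as in (\ref{tan}). Choose $z_n\to z$ with $e(z_n)>0$. Since $z_n\notin Q_n$, there is $h_n\in H_n$ with $h_n(z_n)>0$ and $\|h_n\|=1$. A cluster point $h$ of $(h_n)$ is valid on every $Q_n$, hence on $Q$, and satisfies $h(z)\geq0$. So $h(z)=0$, and $h=\pm e$ by (\ref{tan}). The function $-e$ is positive on the interior of $Q$. Therefore $h=e$.
\end{dem}

We come to the upper bound. The idea is that the terms of a long approximating sum may be large, but the sum of their distances to one fixed space of dimension at most $c+r$ is small.

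\begin{lem}\label{upper}
Let $W$ be a Banach space and $M$ a closed affine subspace of finite codimension $c$. Let $Q\subset M$ be closed and convex, with nonempty interior in $M$, and let $G$ be a description of $Q$ in $W$. Let $b$ be a continuous affine function on $W$ such that
\[
b_{\mid M}=e_1+\dots+e_r-s,\qquad e_j\in\TT(Q),\ s\geq0 .
\]
Then $b$ is in the norm closure of $G^{(k)}$ for every $k\geq\max\{1,c+r\}$. The same is true if $b_{\mid M}$ is only a norm limit of such functions, with $r$ fixed.
\end{lem}

\begin{dem}
Assume that $\theta$ is interior to $Q$ in $M$, and let $P$ be a continuous linear projection of $W$ onto $M$. The last assertion follows from the first: if $h_n\to b_{\mid M}$, then the functions $b+(h_n-b_{\mid M})\circ P$ extend $h_n$ and converge to $b$.

Let $V$ be the space of continuous affine functions on $W$ whose restrictions to $M$ lie in $\spn\{e_1,\dots,e_r\}$. Then $\dim V\leq c+r$. Write $b+s=b_0+b_1+\dots+b_r$, where $b_j:=e_j\circ P$ for $j\geq1$. The restriction of $b_0$ to $M$ is $e_0:=0\in\TT(Q)$. Each $b_j$ belongs to $V$ and is valid on $Q$.

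Fix $j\in\{0,\dots,r\}$, and let $z$ be the point associated with $e_j$ in (\ref{tan}). By Lemma \ref{farkas}, there is a net of finite sums $\sum_ig_i$, with $g_i\in G$, that converges pointwise to $b_j$. All the $g_i$ are nonpositive at $\theta$ and at $z$. Hence, along the net,
\[
\sum_i|g_i(\theta)|\to|e_j(\theta)|,\qquad\sum_i|g_i(z)|\to0 .
\]
By (\ref{int}), the sums $\sum_i\|(g_i)_{\mid M}\|$ are eventually bounded. Adding the inequalities (\ref{tan}), passing to the limit and then letting $\eta\downarrow0$, we get
\[
\sum_i\dist\big((g_i)_{\mid M},\R e_j\big)\to0 .
\]
Let $\beta_ie_j$ be a nearest point to $(g_i)_{\mid M}$ in $\R e_j$, and put
\[
v_i:=g_i-\big((g_i)_{\mid M}-\beta_ie_j\big)\circ P\in V .
\]
Then $\sum_i\|g_i-v_i\|\to0$. So $\sum_iv_i\to b_j$ pointwise, and also in norm because $\dim V<\infty$.

Let $\eta>0$. Collecting the terms obtained for $j=0,\dots,r$, we find $g_1,\dots,g_N\in G$ and $v_1,\dots,v_N\in V$ with
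\[
\sum_{i=1}^N\|g_i-v_i\|\leq\eta,\qquad\Big\|b+s-\sum_{i=1}^Nv_i\Big\|\leq\eta .
\]
Consider the linear program
\[
\text{minimize }\sum_{i=1}^N\alpha_i\|g_i-v_i\|\quad\text{subject to}\quad\sum_{i=1}^N\alpha_iv_i=\sum_{i=1}^Nv_i,\quad\alpha_i\geq0 .
\]
The point $(1,\dots,1)$ is feasible, so the optimal value lies in $[0,\eta]$. A basic optimal solution has at most $\dim V\leq k$ nonzero entries, and it satisfies
\[
\Big\|b-\Big(\sum_i\alpha_ig_i-s\Big)\Big\|\leq2\eta .
\]
If some $\alpha_i$ is positive, then $\sum_i\alpha_ig_i-s\in G^{(k)}$. Otherwise this function is the constant $-s$, which is a norm limit of elements of $G$.
\end{dem}

For the lower bound we build a description whose functions have separate tasks. Some account for one direction transversal to $C$ each, and the others are almost tangent. The affine hull of $C$ need not be closed, so the natural candidates may be discontinuous and have to be approximated.

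\begin{lem}\label{lower}
Let $C\subset X$ be nonempty, closed and convex. Let $a$ be a nonconstant continuous affine function valid on $C$, and let $k$ be an integer with $1\leq k<\kappa_C(a)$. Then $C$ has a description $H$ such that $a$ is not in the pointwise closure of $H^{(k)}$.
\end{lem}

\begin{dem}
Assume that $\theta\in C$, and put $M:=\spn C$, $m:=\min\{\codim C,k+1\}$ and $r:=k-m$. Then $-1\leq r<\rho_C(a)$. The hyperplane $\{\nabla a=1\}$ spans $X$, so it contains vectors $u_1,\dots,u_m$ that are linearly independent modulo $M$. Let $E$ be their span.

\smallskip
(1) \emph{Construction of $H$.} If $r=-1$, put $A:=\{\theta\}$ and $\eta:=1$. If $r\geq0$, Definition \ref{drank} provides a finite set $A$ with $\theta\in A\subset C$, and $\eta\in(0,1]$, such that
\begin{equation}\label{far}
|a+s-(e_1+\dots+e_r)|_A\geq\eta
\end{equation}
whenever $s\geq0$, $A\subset F\in\FF(C)$ and $e_i\in\TT(C_F)$.

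Inequality (\ref{far}) remains true if $e_i\in\TT(C_{F_i})$ for different $F_i\in\FF(C)$ containing $A$. Indeed, take $F\in\FF(C)$ containing all the $F_i$. By Lemma \ref{enough}, the restrictions to $F_i$ of the elements of $\TT(C_F)$ define the set $C\cap F_i$. By Lemma \ref{unavoid}, $e_i$ is a limit of such restrictions.

Put $\gamma:=\eta/(2|a|_A+2)$. Let $\mathcal D_0$ be the set of functions $e-s$, where $s\geq0$, $e\in\TT(C_F)$ and $A\subset F\in\FF(C)$. For $1\leq j\leq m$, let $\mathcal D_j$ be the set of nonpositive constants. For $0\leq j\leq m$, let $H_j$ be the set of continuous affine functions $g$ on $X$, valid on $C$, such that
\begin{gather}
\langle\nabla g,u_l\rangle=0\quad\text{for all }l\in\{1,\dots,m\}\setminus\{j\},\label{h1}\\
|g-h|_A\leq\gamma|g|_A\quad\text{for some }h\in\mathcal D_j .\label{h2}
\end{gather}
The set $H:=H_0\cup\dots\cup H_m$ contains the constant $-1$. It is stable under positive multiples. It is also stable under subtraction of constants $s\geq0$, because $|g-s|_A\geq|g|_A$ for valid $g$.

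\smallskip
(2) \emph{$H$ describes $C$.} Let $w\notin C$. We first find an index $j$, a finite-dimensional subspace $W\supset A\cup E\cup\{w\}$, and an affine function $b$ on $W$ with the following properties: $b$ is valid on $C\cap W$, it satisfies (\ref{h1}), it agrees on $A$ with an element of $\mathcal D_j$, and $b(w)>0$, $|b|_A>0$.

If $w\in M$, choose $F\in\FF(C)$ containing $A\cup\{w\}$. By Lemma \ref{enough} there is $e\in\TT(C_F)$ with $e(w)>0$. Take $j=0$, $W=F\oplus E$, and $b(x+u):=e(x)-e(w)/2$ for $x\in F$ and $u\in E$.

If $w\notin M$, extend the classes of $u_1,\dots,u_m$ to an algebraic basis of $X/M$. A multiple of one of the coordinate forms gives a linear form $\ell$ on $X$ with $\ell(w)=2$. This form vanishes on $M$ and at all the $u_l$ except at most one. Let $j$ be the exceptional index, or $0$ if there is none. Take $W=\spn(A\cup E\cup\{w\})$ and $b:=\ell_{\mid W}-1$.

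We now replace $b$ by a continuous function that is valid on all of $C$. Let $K$ be the closed convex cone of affine functions on $W$ valid on $C\cap W$. Let $K'\subset K$ be the convex cone of restrictions of the continuous affine functions on $X$ valid on $C$. Since $C$ is closed, $K'$ is a description of $C\cap W$. By Lemma \ref{farkas}, $K'$ is dense in $K$, and so $\ri K\subset K'$ by \cite[Theorem 6.3]{Ro}.

Choose $b_n\in\ri K$ with $b_n\to b$. Choose linear forms $\ell_1,\dots,\ell_m$ on $W$ that vanish on $M\cap W$ and are biorthogonal to $u_1,\dots,u_m$. Since $\pm\ell_l\in K$, the functions
\[
b_n':=b_n+\sum_{l=1}^m\langle\nabla b-\nabla b_n,u_l\rangle\,\ell_l
\]
still belong to $\ri K\subset K'$. They satisfy (\ref{h1}) and converge to $b$. For large $n$ we have $b'_n(w)>0$ and, because $|b|_A>0$, also $|b_n'-b|_A\leq\gamma|b_n'|_A$. Hence $b'_n$ is the restriction of some $g\in H_j$ with $g(w)>0$.

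\smallskip
(3) \emph{Sums of $k$ terms stay away from $a$.} The conditions
\[
|g-a|_A<\eta/2,\qquad\langle\nabla g,u_l\rangle\neq0\quad(1\leq l\leq m)
\]
define a pointwise neighborhood of $a$. Suppose that it contains a sum $g=\sum_ig_i$ of at most $k$ terms, with $g_i\in H_{j(i)}$. By (\ref{h1}), each of the indices $1,\dots,m$ occurs among the $j(i)$. So $m\leq k$, that is, $r\geq0$, and at most $r$ terms have $j(i)=0$.

Let $h_i\in\mathcal D_{j(i)}$ be given by (\ref{h2}), and put $h:=\sum_ih_i$ on $A$. Then $|a-h|_A\geq\eta$ by (\ref{far}). On the other hand, $|\cdot|_A$ is additive on valid functions, so
\[
|g-h|_A\leq\gamma\sum_i|g_i|_A=\gamma|g|_A\leq\gamma(|a|_A+1)=\eta/2 .
\]
Thus $|a-h|_A<\eta$, a contradiction.
\end{dem}

The last lemma is the obstruction that is specific to norm limits.

\begin{lem}\label{noint}
Let $X$ be a Banach space, and let $C\subset X$ be nonempty, closed and convex, with $\codim C<\infty$ and $\ri C=\emptyset$. Let $a$ be a nonconstant continuous affine function and $k\geq1$ an integer. Then $C$ has a description $H$ such that $a$ is not in the norm closure of $H^{(k)}$.
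\end{lem}

\begin{dem}
Assume that $\theta\in C$. Let $E$ be an algebraic complement of $M:=\spn C$, let $B_X$ and $B_E$ be the closed unit balls, and put $K:=C\cap B_X$. The set $K-K+B_E$ is absorbing. We use the Robinson--Ursescu theorem in the following form: if the image of a closed convex set under a continuous linear map between Banach spaces is absorbing, then it is a neighborhood of $\theta$ \cite[Section 1.3]{Za}. It gives $\gamma>0$ with $\gamma B_X\subset K-K+B_E$. Hence the projection $P$ onto $M$ along $E$ is continuous, $M$ is closed, and $\gamma B_X\cap M\subset K-K$. In particular, $C$ has an empty interior in $M$.

Put $p(g):=\sup_K|g|$. For continuous affine functions $g,g'$ valid on $C$ we have
\begin{equation}\label{normal}
\gamma\|(\nabla g)_{\mid M}\|\leq p(g)\leq\|g\|,\qquad p(g)\leq p(g+g').
\end{equation}

We claim that $0$ is a pointwise limit of continuous affine functions $\psi$, valid on $C$, with $p(\psi)\geq\gamma$. Let $A\subset C$ be finite and nonempty, with barycenter $q$, and let $\eta>0$. Choose $q'\in M\setminus C$ with $\|q'-q\|<\eta/\#A$. By separation, there is a continuous affine function $\psi_0$ on $M$, valid on $C$, with $\|\nabla\psi_0\|=1$ and $\psi_0(q')>0$. Then $|\psi_0|_A=\#A\,|\psi_0(q)|<\eta$. Since $M=\aff C$, the functions $\psi:=\psi_0\circ P$ tend to $0$ pointwise on $X$ as $A$ grows and $\eta\downarrow0$. They satisfy $p(\psi)\geq\gamma$ by (\ref{normal}), which proves the claim.

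Fix $z\in X$ with $a(z)=2$, and put $\beta:=1/(k\|a\|+k)$. Let $H$ be the set of continuous affine functions $g$, valid on $C$, such that $g(z)\leq\beta p(g)$. This set contains $-1$, and it is stable under positive multiples and under subtraction of nonnegative constants.

Given $w\notin C$, take a continuous affine $h$ valid on $C$ with $h(w)=2$. Choose $\tau>0$ with $\beta\tau\gamma\geq|h(z)|+1$. Then choose $\psi$ as in the claim, with $|\tau\psi|\leq1$ at $z$ and at $w$. The function $g:=h+\tau\psi$ satisfies $g(w)\geq1$ and, by (\ref{normal}),
\[
g(z)\leq|h(z)|+1\leq\beta\tau\gamma\leq\beta p(g).
\]
So $H$ is a description of $C$.

Finally, let $g=\sum_ig_i\in H^{(k)}$ with $\|g-a\|\leq1$. By (\ref{normal}), $p(g_i)\leq p(g)\leq\|a\|+1$ for each $i$. Hence $g(z)\leq k\beta(\|a\|+1)=1$. Since $a(z)=2$, such sums cannot converge to $a$.
\end{dem}

\begin{thebibliography}{99}

\bibitem{Bh}\textsc{R. Bhatia}, Matrix Analysis, Springer, New York, 1997.

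\bibitem{BLM}\textsc{J. Borwein, Y. Lucet and B. Mordukhovich}, \emph{Compactly epi-Lipschitzian convex sets and functions in normed spaces}, J. Convex Anal. 7 (2000), pp. 375--393.

\bibitem{BR}\textsc{A. Br\o ndsted and R. T. Rockafellar}, \emph{On the subdifferentiability of convex functions}, Proc. Amer. Math. Soc. 16 (1965), pp. 605--611.

\bibitem{CT}\textsc{A. Cabot and L. Thibault}, \emph{Sequential formulae for the normal cone to sublevel sets}, Trans. Amer. Math. Soc. 366 (2014), pp. 6591--6628.

\bibitem{CCH}\textsc{S. Caro, R. Correa and A. Hantoute}, \emph{Normal cones to sublevel sets of convex and quasi-convex supremum functions}, arXiv:2602.10342 (2026).

\bibitem{CH}\textsc{S. Caro and A. Hantoute}, \emph{Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions}, arXiv:2602.12821 (2026).

\bibitem{CHL}\textsc{R. Correa, A. Hantoute and M. A. L\'opez}, Fundamentals of Convex Analysis and Optimization: A Supremum Function Approach, Springer, Cham, 2023.

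\bibitem{DGL}\textsc{N. Dinh, M. A. Goberna and M. A. L\'opez}, \emph{From linear to convex systems: consistency, Farkas' lemma and applications}, J. Convex Anal. 13 (2006), pp. 113--133.

\bibitem{FHHMZ}\textsc{M. Fabian, P. Habala, P. H\'ajek, V. Montesinos and V. Zizler}, Banach Space Theory: The Basis for Linear and Nonlinear Analysis, Springer, New York, 2011.

\bibitem{GL}\textsc{M. A. Goberna and M. A. L\'opez}, Linear Semi-Infinite Optimization, Wiley, Chichester, 1998.

\bibitem{HS}\textsc{A. Hantoute and A. Svensson}, \emph{A general representation of $\delta$-normal sets to sublevels of convex functions}, arXiv:1710.10187 (2017).

\bibitem{IL}\textsc{M. Ito and B. F. Louren\c{c}o}, \emph{A bound on the Carath\'eodory number}, Linear Algebra Appl. 532 (2017), pp. 347--363.

\bibitem{Ph}\textsc{R. R. Phelps}, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

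\bibitem{Ro}\textsc{R. T. Rockafellar}, Convex Analysis, Princeton University Press, Princeton, 1970.

\bibitem{Za}\textsc{C. Z\u{a}linescu}, Convex Analysis in General Vector Spaces, World Scientific, Singapore, 2002.

\end{thebibliography}
\end{document}
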